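# Rough Random Shapes and the Smooth Euler Characteristic Transform: Existence, Regularity, and Inversion for Gaussian Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth Euler characteristic transform (SECT) is usually defined and inverted under tameness assumptions, which exclude the rough Gaussian models of spatial statistics. We construct and invert it for such models. Let $K$ be obtained from a smooth closed $n$-dimensional submanifold of $\mathbb R^d$ by a normal Gaussian displacement, conditioned to be $C^1$-small, with Matérn-type smoothness $1+\alpha$, where $0<\alpha<1$. Put $\gamma=n(1-\alpha)/(1+\alpha)$ and assume $\gamma<2$, which always holds for curves and surfaces. We prove that the SECTs of mollified versions of $K$ converge in mean square to a function of $K$ that does not depend on the mollifier. In the $L^2$ sense over directions, the limit has Sobolev regularity $s$ in the level variable exactly when $s<(3-\gamma)/2$. For surfaces with $\alpha\le1/3$, the SECT therefore exists although it is not the primitive of any square-integrable family of Euler curves. We also prove that the limit determines $K$ almost surely, by a formula that uses no knowledge of the model. Within this class, the law of the SECT thus determines the law of the shape.

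## 1 Introduction

Euler characteristic summaries turn shapes into functional data. Meng, Wang, Crawford and Eloyan (2025) gave this practice a probabilistic foundation. They showed that the SECT of a random shape has second moments in a Sobolev space and loses no information. Their shapes are definable in an o-minimal structure and have at most $M$ persistent homology features in each direction.

This paper shows that both properties survive for a class of Gaussian shapes that are rough at every scale. For this class, (i) we construct the SECT as a mean-square limit; (ii) we find its exact Sobolev regularity; and (iii) we recover the shape from it.

### 1.1 A Motivating Question

A standard model of a random surface displaces a template by a Gaussian field. A standard covariance is the Matérn covariance, often with smoothness $3/2$. The resulting surface is once but not twice differentiable, so the theory of tame sets does not apply to it. One can smooth it at a scale $\varepsilon$, but each decrease of $\varepsilon$ reveals new critical points. We ask: *Does the SECT settle down as the resolution improves, and does its limit still describe the surface?*

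A heuristic count suggests the answer. At spatial scale $r$, a height function should have about $r^{-n(1-\alpha)}$ topological features, each of persistence about $r^{1+\alpha}$. These persistences are summable over dyadic scales when $\gamma<1$, and square-summable when $\gamma<2$. Features enter the Euler characteristic with signs. If the signs cancel like those of a random series, the weaker condition should suffice. We prove that it does.

### 1.2 Overview of Related Work

The Euler characteristic transform (ECT) is due to Turner, Mukherjee and Boyer (2014), and the SECT to Crawford et al. (2020). Injectivity on compact definable sets follows from the inversion formula of Schapira (1995); see Ghrist, Levanger and Mai (2018) and Curry, Mukherjee and Turner (2022). The related uniqueness theorem of Fu (1994) concerns normal cycles of finite mass.

Existing stability results control curvature, the number of simplices, or total persistence. Marsh and Beers (2026) treat one-dimensional complexes of bounded curvature, and Stojanović (2026) derives tail bounds from their estimate. George et al. (2025) compare two embeddings of a fixed complex. The closest result for random fields is that of Perez (2022), who constructs stable Euler curves in $L^1$ when the Sobolev order exceeds the dimension $n$. On a surface this requires more than two derivatives.

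Expected Euler characteristics and Euler integrals of $C^2$ Gaussian fields are computed by Adler and Taylor (2007) and Bobrowski and Borman (2012). Lachièze-Rey (2019) treats planar $C^{1,1}$ fields. Our concern is the random transform itself, at lower regularity.

### 1.3 Overview of Contributions and Paper Organization

The construction rests on two known cancellations. First, signed critical points screen one another, because their total sign is a topological invariant (see Foltin, 2003; Dennis, 2003). Second, the totally symmetric part of a Hessian covariance does not contribute to an expected determinant (Adler and Taylor, 2007, Chapters 11–12). We show that, together, they remove every divergent term from the second moment when $\gamma<2$.

For the inversion, Schapira's formula is unavailable, since the limit need not come from a constructible function. We borrow from tomography the idea of locating singularities through localized Fourier transforms (Quinto, 1993). We prove that the fastest growth of the transform at high frequency occurs on the shape and nowhere else.

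Section 2 fixes notation. Section 3 states the results for shapes, and Section 4 states the underlying result for scalar fields. Section 5 gives consequences for inference, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Notations and Mathematical Preparations

We write $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. A closed manifold is compact and has no boundary.

**Topology.** For a Morse function $g$ on a closed manifold $L$, put
$$Z[g](\lambda)=\sum_{\nabla g(x)=0}(-1)^{\operatorname{ind}x}e^{i\lambda g(x)}.$$
By Morse theory, this is the Fourier transform of the derivative of $t\mapsto\chi\{g\le t\}$, and $Z[g](0)=\chi(L)$. Up to normalization, it is the Euler–Fourier transform of Lebovici (2021).

Fix $R$ and put $T=2R$. Let $L\subset B(0,R-1)$ be a smooth closed submanifold, and let $\nu\in\mathbb S^{d-1}$ give a Morse height function on $L$. Define
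$$\chi_t^\nu(L)=\chi\{x\in L: x\cdot\nu\le t-R\},\qquad \operatorname{SECT}(L)(\nu,t)=\int_0^t\chi^\nu_\tau(L)\,d\tau-\frac tT\int_0^T\chi^\nu_\tau(L)\,d\tau. \tag{2.1}$$
For $\lambda>0$, write $Z_L(\lambda\nu)=Z[x\mapsto x\cdot\nu](\lambda)$. This defines $Z_L$ almost everywhere on $\mathbb R^d$.

**Function Spaces.** For $1/2<s<3/2$, let $\mathcal H^s$ consist of the functions in $H^s(\mathbb R)$ that vanish outside $[0,T]$. It is a reproducing kernel Hilbert space of Hölder continuous functions. The space $\mathcal H^1=H_0^1([0,T])$ is the one used by Meng et al.

**Lemma 2.1.** *Let $F\in C([0,T])$ vanish at both endpoints and be affine on $[0,1]$ and on $[T-1,T]$. Let $m$ be the distribution $F''$ on $(0,T)$, and put $z(\lambda)=\langle m,e^{i\lambda(t-R)}\rangle$. Then*
$$\|F\|_{\mathcal H^s}^2\asymp\int_0^\infty\langle\lambda\rangle^{2s-4}|z(\lambda)|^2\,d\lambda .$$
*If $F=\operatorname{SECT}(L)(\nu)$, then $z(\lambda)=Z_L(\lambda\nu)$.*

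**Gaussian Fields.** Fix $\alpha\in(0,1)$. Let $X=(X',X_{d+1})$ consist of $d+1$ independent copies of a centered stationary Gaussian field on $\mathbb R^d$. The last copy is auxiliary. We assume the following throughout.

**Assumption 1.** *The spectral density $S$ is smooth, even and positive. It satisfies $|\partial^\beta S(\omega)|\lesssim_\beta\langle\omega\rangle^{-d-2-2\alpha-|\beta|}$ for all $\beta$, and $|\omega|^{d+2+2\alpha}S(\omega)\to c_S>0$ as $|\omega|\to\infty$.*

Every Matérn field of smoothness $1+\alpha$ qualifies. The paths are locally $C^{1,\alpha'}$ for all $\alpha'<\alpha$.

A *mollifier* is an even real Schwartz function $\varphi$ with integral $1$. Put $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$ and $X_\varepsilon=X*\varphi_\varepsilon$. Almost surely, on bounded sets, $X_\varepsilon\to X$ in $C^1$ and $\|X_\varepsilon\|_{C^2}=O(\varepsilon^{\alpha'-1})$. We always take $\varepsilon$ below a small constant $\varepsilon_0$.

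## 3 Smooth Euler Characteristic Transform of Rough Shapes

Let $\Sigma\subset B(0,R-2)$ be a smooth closed submanifold of dimension $n$, with $1\le n\le d-1$. Let $\Pi_x$ be the orthogonal projection onto its normal space at $x$. Define
$$U(x)=\Pi_xX'(x),\qquad \Phi(x)=x+U(x),\qquad K=\Phi(\Sigma).$$
Fix $\delta\in(0,1/4]$ smaller than the reach of $\Sigma$. Let $\Omega_0$ be the event that $|U|<\delta$ and $\|dU\|<\delta$ throughout $\Sigma$. It has positive probability. On $\Omega_0$, the set $K$ is a $C^1$ submanifold and determines $U$. Write $\mathbb P_0=\mathbb P(\,\cdot\mid\Omega_0)$, with expectation $\mathbb E_0$.

Define $U_\varepsilon$, $\Phi_\varepsilon$ and $\Omega_\varepsilon$ in the same way from $X_\varepsilon$. Put $K_\varepsilon=\Phi_\varepsilon(\Sigma)$ on $\Omega_\varepsilon$, and $K_\varepsilon=\emptyset$ otherwise. On $\Omega_0$, the event $\Omega_\varepsilon$ almost surely holds for all small $\varepsilon$. Finally, put
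$$\gamma=\frac{n(1-\alpha)}{1+\alpha},\qquad s_*=\frac{3-\gamma}{2}.$$

**Theorem 3.1 (Existence and regularity).** *Suppose $\gamma<2$, that is, $\alpha>(n-2)/(n+2)$. Under $\mathbb P_0$, there is a random function $\operatorname{SECT}(K)$ on $\mathbb S^{d-1}\times[0,T]$ with the following properties.*

*(i) It is measurable with respect to $K$. For every mollifier, every $\nu$ and every $s\in(1/2,s_*)$,*
$$\lim_{\varepsilon\to0}\mathbb E_0\big\|\operatorname{SECT}(K_\varepsilon)(\nu)-\operatorname{SECT}(K)(\nu)\big\|_{\mathcal H^s}^2=0 .$$
*Both terms are bounded in $L^2(\mathbb P_0;\mathcal H^s)$, uniformly in $\nu$ and $\varepsilon$.*

*(ii) Almost surely, $\int_{\mathbb S^{d-1}}\|\operatorname{SECT}(K)(\nu)\|^2_{\mathcal H^{s_*}}\,d\nu=\infty$.*

*(iii) If $\gamma<1$, then almost surely $\chi_t^\nu(K)$ is defined for almost every $(\nu,t)$ and is square-integrable, and (2.1) gives $\operatorname{SECT}(K)(\nu)$ for almost every $\nu$.*

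For surfaces the theorem covers every $\alpha\in(0,1)$. The transform then belongs to $L^2(\mathbb S^{d-1};\mathcal H^1)$ exactly when $\alpha>1/3$. Matérn smoothness $3/2$ gives $s_*=7/6$.

A shape with at most $M$ persistent features in each direction has $|z|\le2M$ in Lemma 2.1. By (ii), our limit is therefore almost surely not the SECT of any shape in the sample space of Meng et al. The next statement shows that, for $\gamma>1$, the convergence cannot come from a general continuity theorem in $C^{1,\alpha}$.

**Proposition 3.2.** *Suppose $\gamma>1$ and $\Sigma$ contains a flat $n$-dimensional cube. Then there are smooth normal graphs $L_j\to\Sigma$ in $C^{1,\alpha}$ with $\|\operatorname{SECT}(L_j)\|_{L^1(\mathbb S^{d-1}\times[0,T])}\to\infty$.*

We turn to inversion. Define $Z_K(\lambda\nu)$ from $\operatorname{SECT}(K)(\nu)$ as in Lemma 2.1. For a test function $\psi(x)=\int e^{i\eta\cdot x}\check\psi(\eta)\,d\eta$, put
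$$\psi(D)Z(\xi)=\int_{\mathbb R^d} Z(\xi+\eta)\check\psi(\eta)\,d\eta .$$
For each open ball $B$ with rational center and radius, fix $\psi_B\in C_c^\infty(2B)$ equal to $1$ on $B$. Define
$$e(B)=\limsup_{\Lambda=2^j\to\infty}\frac1{\log\Lambda}\log\Big(\Lambda^{-d}\int_{|\xi|\le2\Lambda}|\psi_B(D)Z_K(\xi)|\,d\xi\Big).$$

**Theorem 3.3 (Inversion).** *Suppose $\gamma<2$. Then, $\mathbb P_0$-almost surely, $\max_Be(B)=\gamma/2$ and*
$$K=\Big\{x\in\mathbb R^d:\ e(B)=\max_{B'}e(B')\ \text{ for every rational ball }B\ni x\Big\}.$$

This formula uses neither the template, nor its dimension, nor the covariance.

## 4 Second Moments for Gaussian Fields

The results above follow from estimates for scalar fields on $\Sigma$. Let $\mu:\Sigma\to\mathbb R$ and $a:\Sigma\to\mathbb R^{d+1}\setminus\{0\}$ be smooth, and put
$$f=\mu+a\cdot X,\qquad f_\varepsilon=\mu+a\cdot X_\varepsilon,\qquad Z_\varepsilon=Z[f_\varepsilon].$$
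All constants below are uniform when $(\mu,a)$ ranges over a compact family of such pairs in $C^\infty$.

**Theorem 4.1.** *(i) If $\gamma<2$, there are $\sigma(f)$-measurable variables $Z(\lambda)$, independent of the choice of mollifier, and a constant $c>0$ such that*
$$\mathbb E|Z_\varepsilon(\lambda)|^2\lesssim\langle\lambda\rangle^\gamma,\qquad \mathbb E|Z_\varepsilon(\lambda)-Z(\lambda)|^2\lesssim\langle\lambda\rangle^\gamma\big(\langle\lambda\rangle\varepsilon^{1+\alpha}\big)^c .$$

*(ii) For every value of $\gamma$ and all large $\lambda$, we have $\liminf_{\varepsilon\to0}\mathbb E|Z_\varepsilon(\lambda)|^2\gtrsim\lambda^\gamma$.*

If $\gamma\ge2$, part (ii) and Fatou's lemma give $\mathbb E\int\langle\lambda\rangle^{2s-4}|Z_\varepsilon|^2d\lambda\to\infty$ for every $s>1/2$. So, for scalar fields, $\gamma<2$ is the exact condition for integrated Euler curves to converge in mean square in some Sobolev norm of order above $1/2$.

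## 5 Testing Hypotheses on Rough Shapes

Consider two models from Section 3 with the same $d$ and $R$. Their templates, dimensions and spectral densities may differ.

**Corollary 5.1.** *Suppose both models have $\gamma<2$.*

*(i) If their SECTs have the same law in $L^2(\mathbb S^{d-1}\times[0,T])$, then the two random compact sets have the same law.*

*(ii) In each model, $\nu\mapsto\mathbb E_0\operatorname{SECT}(K)(\nu)$ is continuous into $C([0,T])$, and each process $\operatorname{SECT}(K)(\nu,\cdot)$ is mean-square continuous.*

By (ii), some direction maximizes the uniform distance between the two means, and the Karhunen–Loève expansion holds in that direction (Hsing and Eubank, 2015, Theorem 7.3.5). These are the two ingredients of the $\chi^2$-statistic of Meng et al. (2025, Section 5). Their derivation of its null limit, with equal covariances and with the population direction and eigenpairs, therefore applies to these models.

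## 6 Conclusions and Discussions

For Gaussian submanifolds with $\gamma<2$, cancellation replaces the bound on topological complexity. The SECT exists, has second moments in a reproducing kernel Hilbert space, and determines the shape.

Several questions remain open. We use convolution smoothing and do not treat piecewise linear meshes. We do not prove sample continuity in $\nu$, and we do not treat solids or non-Gaussian displacements. For $\gamma\ge2$, which requires $n\ge3$, we prove divergence for scalar fields but not for the conditioned shape model.

---

# Appendix

## A Gaussian Tools

**Kac–Rice formula** (Azaïs and Wschebor, 2009, Theorem 6.4 and Propositions 6.5 and 6.11). Let $G$ be a smooth Gaussian field from an open subset of $\mathbb R^N$ to $\mathbb R^{N'}$, with every $G(t)$ nondegenerate. If $N'>N$, it almost surely has no zeros. If $N'=N$, its zeros are almost surely nondegenerate, and
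$$\mathbb E\sum_{G(t)=0}w(t)=\int p_{G(t)}(0)\,\mathbb E\big[w(t)\,|\det DG(t)|\ \big|\ G(t)=0\big]\,dt .$$
Here $w(t)$ is a bounded Borel function of the value at $t$ of a continuous field that is jointly Gaussian with $G$, and the integral must be finite with $|w|$ in place of $w$. Borel weights follow from continuous ones by a monotone class argument. In particular, $f_\varepsilon$ is almost surely Morse.

**Cameron–Martin theorem** (Janson, 1997). The Cameron–Martin space of $X$ is $\mathcal C=H^{1+\alpha+d/2}(\mathbb R^d;\mathbb R^{d+1})$. For $u\in\mathcal C$, let $\mathcal E_u$ be the density of the law of $X+u$ with respect to that of $X$. For $p<\infty$, the map $u\mapsto\mathcal E_u$ is continuous into $L^p$, and the $\mathcal E_u$ with $u\in C_c^\infty$ span a dense subspace of $L^p(\sigma(X))$.

For a Gaussian matrix $H$, put
$$\mathcal R(H)_{ijkl}=\operatorname{Cov}(H_{ij},H_{kl})-\operatorname{Cov}(H_{il},H_{kj}).$$
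A totally symmetric part of the covariance contributes nothing to $\mathcal R(H)$. The following is a two-matrix form of the classical determinant cancellation.

**Lemma A.1.** *For jointly Gaussian $n\times n$ matrices, $\mathbb E[\det H_1\det H_2]$ is a universal polynomial in $\mathbb EH_j$, $\operatorname{Cov}(H_1,H_2)$ and $\mathcal R(H_j)$. Likewise, $\mathbb E\det H_1$ is a polynomial in $\mathbb EH_1$ and $\mathcal R(H_1)$.*

*Proof.* Expand the determinants over permutations and apply Wick's formula. Fix a partial pairing of the rows. Whenever rows $i,k$ of the same matrix are paired, average over exchanging their two columns. This reverses the sign of the permutation and leaves all other factors unchanged. It therefore replaces their covariance by an entry of $\mathcal R/2$. ∎

## B Proofs

### B.1 Proof of Lemma 2.1

Extend $F$ by zero. On $\mathbb R$ we have $F''=m+c_0\delta_0+c_T\delta_T$. Since $F''$ annihilates $1$ and $t$, both coefficients are $O(\|m\|_{H^{s-2}})$. Point masses belong to $H^{s-2}$, and $m$ is a smooth cutoff of $F''$. Hence $\|F''\|_{H^{s-2}}\asymp\|m\|_{H^{s-2}}$.

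For functions supported in $[0,T]$, we also have $\|F\|_{H^s}\asymp\|F''\|_{H^{s-2}}$. This proves the equivalence. The last claim follows by differentiating (2.1) twice. ∎

### B.2 Two-point estimates

For $j=1,2$, let $f_j=\mu+a\cdot(X*\varphi^{(j)}_{\varepsilon_j})$, where $\varepsilon=\varepsilon_1\ge\varepsilon_2$. We consider two kinds of pairs. The pair is *equal* if $f_1=f_2$. It is *separated* if $\varepsilon_2\le c_0\varepsilon_1$, where $c_0$ is a small constant.

Fix a finite atlas of uniformly smooth bi-Lipschitz parametrizations $p$ with convex domains. For $x,y$ in one chart with $\rho=|x-y|\le\rho_0$, put $\ell=\max(\rho,\varepsilon)$ and
$$V_1=\nabla f_1(x),\qquad V_2=\frac{\nabla f_2(y)-\nabla f_1(x)}{\ell^\alpha},\qquad V_3=\frac{f_2(y)-f_1(x)-\nabla f_1(x)\cdot(y-x)}{\ell^{1+\alpha}},$$
$$H_1=\ell^{1-\alpha}\nabla^2f_1(x),\qquad H_2=\ell^{1-\alpha}\nabla^2f_2(y).$$
The remaining pairs of points are at a distance bounded below. For these *distant* points, use two charts, set $\rho=\ell=1$, and take $V=(\nabla f_1(x),\nabla f_2(y),f_2(y)-f_1(x))$.

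Let $\Theta$ be the list
$$\mathbb EV,\quad \operatorname{Cov}V,\quad \mathbb EH_j,\quad \operatorname{Cov}(H_j,V),\quad \operatorname{Cov}(H_1,H_2),\quad \mathcal R(H_j).$$
It omits the full covariances of $H_1$ and $H_2$, which are unbounded.

**Lemma B.1.** *If $c_0,\rho_0,\varepsilon_0$ are small enough, the following hold for equal and separated pairs.*

*(i) $\Theta$ is uniformly bounded.*

*(ii) If $\rho\ge\varepsilon$, then $|\Theta-\Theta_0(x,y)|\lesssim(\varepsilon/\rho)^\alpha$, where $\Theta_0$ does not depend on the mollifiers or their scales.*

*(iii) If $\rho\ge\varepsilon$ or the pair is separated, then $\operatorname{Cov}V\gtrsim I$.*

*(iv) If the pair is equal and $0<\rho<\varepsilon$, then $(V_1,\varepsilon V_2/\rho)$ has bounded mean and covariance $\gtrsim I$.*

*Proof.* The means are bounded by Taylor's formula, and they do not depend on the smoothing when $\rho\ge\varepsilon$.

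Each linear functional $Y$ of $X$ has a symbol $\widehat Y$, with $\operatorname{Cov}(Y,Y')=\int\widehat Y\cdot\overline{\widehat{Y'}}\,S\,d\omega$. The symbol of $f_j(x)$ is $a(x)e^{i\omega\cdot p(x)}q_j(\omega)$. Here $q_j(\omega)=\widehat{\varphi^{(j)}}(\varepsilon_j\omega)$ is real and even, and $|q_j-1|\lesssim\varepsilon^2|\omega|^2$.

Fix an even smooth cutoff $0\le\zeta\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Split $S$ into a low part $\zeta(\ell\omega)S$ and a high part $(1-\zeta(\ell\omega))S$.

*(i).* For $|\omega|\le2/\ell$, Taylor's formula gives
$$|\widehat V_1|\lesssim\langle\omega\rangle,\qquad|\widehat V_2|+|\widehat V_3|+|\widehat H_j|\lesssim\ell^{1-\alpha}\langle\omega\rangle^2. \tag{B.1}$$
So the low part contributes $O(1)$ to every covariance.

For the high part, expand each variable in ambient derivatives of the mollified field. Each covariance is then a combination, with bounded coefficients, of terms
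$$\ell^{k-2-2\alpha}\int(i\omega)^\beta e^{i\omega\cdot z}q_iq_j\,(1-\zeta(\ell\omega))S\,d\omega,\qquad k=|\beta|\le4 .$$
For $k\le2$, absolute integration bounds these terms. For $k\in\{3,4\}$ there are two cases.

- The term couples $f_1$ at $x$ with $f_2$ at $y$, so that $|z|\asymp\rho$. If $\rho\ge\varepsilon$, repeated integration by parts and Assumption 1 give the bound $O(1)$. If $\rho<\varepsilon$, the factor $q_1$ decays rapidly beyond $|\omega|=1/\ell$, which gives the same bound.
- The term couples one field with itself at one point, so that $z=0$. For $k=3$ it vanishes by evenness. For $k=4$ it occurs only in the covariance of $H_j$ with itself. These terms sum to an integral of $|a|^2(dp^{\mathsf T}\omega)^{\otimes4}$, which is totally symmetric and does not enter $\mathcal R(H_j)$.

*(ii).* Define $\Theta_0$ by setting $q_j\equiv1$ after the above cancellations and integrations by parts. In the low part, this changes the symbols by at most a constant times $(\varepsilon/\ell)^2$ times the bounds (B.1). In the high part, use
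$$|\partial^\beta(q_iq_j-1)|\lesssim(\varepsilon|\omega|)^\alpha|\omega|^{-|\beta|}.$$
Each estimate in (i) then gains a factor $(\varepsilon/\ell)^\alpha$.

*(iii).* Suppose the claim fails for nearby points, however small $c_0,\rho_0,\varepsilon_0$ are. Then there is a sequence with $\ell\to0$ and unit vectors $b$ such that $\operatorname{Var}(b\cdot V)\to0$. Along it, either the pairs are equal with $\rho\ge\varepsilon$, or $\varepsilon_2/\varepsilon_1\to0$. Pass to a subsequence on which $x$, $a$ and $b=(b_1,b_2,b_3)$ converge, $(y-x)/\ell\to z$, and $\varepsilon_j/\ell\to e_j$. Then $\max(|z|,e_1)=1$.

By (B.1), $\widehat V_2$ and $\widehat V_3$ tend to zero at each fixed $\omega$. Fatou's lemma shows that $b_1\cdot\nabla(ae^{i\omega\cdot p})$ vanishes identically in $\omega$ at the limit point. Since $a\ne0$, we get $b_1=0$.

Now drop $V_1$, replace $\omega$ by $\omega/\ell$, and apply Fatou's lemma again. With $\omega'=dp^{\mathsf T}\omega$, we obtain for all $\omega$
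$$(b_3+ib_2\cdot\omega')\,e^{i\omega'\cdot z}\,\widehat{\varphi^{(2)}}(e_2\omega)=\big(b_3+i(b_2+b_3z)\cdot\omega'\big)\,\widehat{\varphi^{(1)}}(e_1\omega).$$
If the pairs are equal or $e_1=0$, then $|z|=1$ and the multipliers cancel near $\omega=0$. Thus $(b_3+ib_2\cdot\omega')e^{i\omega'\cdot z}$ is a polynomial, which forces $b_2=0$ and $b_3=0$. Otherwise $e_2=0<e_1$. The right side then vanishes at infinity, which forces the same conclusion. Both cases contradict $|b|=1$.

For distant points, $\operatorname{Cov}V$ converges uniformly as $\varepsilon\to0$. The limit is nondegenerate, because exponentials with different frequencies are linearly independent over the polynomials. Compactness finishes the proof.

*(iv).* Repeat the argument for (iii). The rescaled symbol of $\varepsilon V_2/\rho$ tends to $ia\,\omega'\widehat\varphi(\omega)(e^{i\omega'\cdot z}-1)/|z|$. If $z=0$, the quotient is read as $i\omega'\cdot e$, where $e$ is the limiting direction of $y-x$. No nontrivial combination of these $n$ symbols vanishes identically. ∎

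### B.3 Proof of the estimates in Theorem 4.1(i)

The signs of the critical points of each $f_j$ sum to $\chi(\Sigma)$. Hence
$$\operatorname{Re}\big(Z[f_1]\overline{Z[f_2]}\big)=\chi(\Sigma)^2-\sum_{x,y}(-1)^{\operatorname{ind}x+\operatorname{ind}y}\big(1-\cos\lambda(f_2(y)-f_1(x))\big), \tag{B.2}$$
where $x$ and $y$ run over the critical points of $f_1$ and $f_2$. Terms with $x=y$ vanish for an equal pair. For a separated pair they almost surely do not occur, by Lemma B.1(iii) and Appendix A.

Let $k_{12}(x,y)$ be the Kac–Rice density of the sum in (B.2). In the cases of Lemma B.1(iii),
$$k_{12}=\ell^{n(\alpha-2)}\int_{\mathbb R}\big(1-\cos(\lambda\ell^{1+\alpha}v)\big)G(\Theta,v)\,dv,$$
$$G(\Theta,v)=p_V(0,0,v)\,\mathbb E[\det H_1\det H_2\mid V=(0,0,v)].$$
By Gaussian regression and Lemma A.1, $G$ depends only on $\Theta$ and $v$. It is a polynomial in $v$ times a Gaussian density. On the convex set of bounded lists with $\operatorname{Cov}V\gtrsim I$, it satisfies $|G|+|\nabla_\Theta G|\lesssim e^{-cv^2}$.

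Put $\kappa(\ell)=\ell^{-(1+\alpha)\gamma}\min(1,\langle\lambda\rangle^2\ell^{2+2\alpha})$. Since $n(\alpha-2)=-n-(1+\alpha)\gamma$, we obtain
$$|k_{12}|\lesssim\ell^{-n}\kappa(\ell). \tag{B.3}$$
For a separated pair and $\rho\ge\varepsilon$, Lemma B.1(ii) also gives
$$|2k_{12}-k_{11}-k_{22}|\lesssim(\varepsilon/\rho)^\alpha\rho^{-n}\kappa(\rho). \tag{B.4}$$

It remains to treat an equal pair with $\rho<\varepsilon$. By Lemma B.1(iv), the two gradients have joint density $O((\rho\varepsilon^{\alpha-1})^{-n})$. Conditionally on their vanishing, every second derivative of $f_1$ has mean and standard deviation $O(\varepsilon^{\alpha-1})$. By Taylor's formula, $f_1(y)-f_1(x)$ is then $O(\rho^2\varepsilon^{\alpha-1})$ in every $L^p$ with $p<\infty$. Hölder's inequality gives
$$|k_{11}|\lesssim\rho^{-n}\varepsilon^{-(1+\alpha)\gamma}\big(|\lambda|\rho^2\varepsilon^{\alpha-1}\big)^q,\qquad0<q\le2. \tag{B.5}$$
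This bound also holds with absolute values on the determinants. In the other cases, the absolute density is bounded for fixed $\varepsilon_1,\varepsilon_2$. The use of the Kac–Rice formula is therefore justified.

Since $0<\gamma<2$, we have $\int_0^1\kappa(\rho)\,d\rho/\rho\lesssim\langle\lambda\rangle^\gamma$. Equations (B.2), (B.3) and (B.5) with $q=\gamma$ now give $\mathbb E|Z_\varepsilon|^2\lesssim\langle\lambda\rangle^\gamma$.

For a separated pair, (B.2) gives
$$\mathbb E|Z[f_1]-Z[f_2]|^2=\iint(2k_{12}-k_{11}-k_{22}).$$
Put $r=\langle\lambda\rangle^{-1/(1+\alpha)}$ and suppose $\varepsilon\le r$. Split the integral at $\rho_1=\sqrt{\varepsilon r}$.

- By (B.3) and (B.5) with $q=2$, the region $\rho\le\rho_1$ contributes $O(\langle\lambda\rangle^\gamma(\rho_1/r)^{(1+\alpha)(2-\gamma)})$.
- By (B.4), the rest contributes $O(\langle\lambda\rangle^\gamma(\varepsilon/\rho_1)^\alpha)$.

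Both bounds are $\langle\lambda\rangle^\gamma$ times a positive power of $\varepsilon/r$. Any two scales can be compared with a much smaller third one. Hence $Z_\varepsilon(\lambda)$ is Cauchy in $L^2$, and its limit $Z(\lambda)$ is the same for all mollifiers. Letting $\varepsilon_2\to0$ gives the stated rate. For $\varepsilon>r$, the rate follows from the first estimate. ∎

### B.4 Proof of the remaining claims of Theorem 4.1

Fix $y\in\Sigma$, and let $D$ be either $f_\varepsilon(x)$ or $f_\varepsilon(x)-f_\varepsilon(y)$. Conditionally on $\nabla f_\varepsilon(x)=0$, let $m$ and $v$ be the mean and variance of $D$. Let $h$ be the conditional mean of the Hessian, and $C$ its conditional covariance with $D$. The Kac–Rice formula gives
$$\mathbb E\sum_{\nabla f_\varepsilon(x)=0}(-1)^{\operatorname{ind}x}e^{i\lambda D}=\int_\Sigma p_{\nabla f_\varepsilon(x)}(0)\,e^{i\lambda m-\lambda^2v/2}\,P(h+i\lambda C)\,dx. \tag{B.6}$$
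By Lemma A.1, $P(A)$ is $\det A$ plus terms of lower degree, whose coefficients are polynomials in the conditional $\mathcal R$ of the Hessian.

As in Lemma B.1, third-order terms at a single point vanish, and fourth-order terms drop out of $\mathcal R$. All the data in (B.6) therefore involve only spectral integrands of size $O(\langle\omega\rangle^2S)$. They converge uniformly as $\varepsilon\to0$. This remains true if $\mu$ is replaced by a sequence converging in $C^2$.

**Measurability.** Let $\gamma<2$ and $u\in C_c^\infty$. Weighting by $\mathcal E_u$ replaces $\mu$ by $\mu+a\cdot(u*\varphi_\varepsilon)$. By (B.6), $\mathbb E[Z(\lambda)\mathcal E_u]$ therefore depends on $u$ only through $a\cdot u|_\Sigma$.

Put $\mathcal N=\{u\in\mathcal C:a\cdot u|_\Sigma=0\}$, and let $\tilde a\in C_c^\infty$ extend $a/|a|^2$. Test functions are dense in $\mathcal N$. Indeed, approximate $u\in\mathcal N$ by test functions $u_k$, and subtract $\tilde a\operatorname{Ext}(a\cdot u_k|_\Sigma)$. Here $\operatorname{Ext}$ is the standard bounded right inverse of the Sobolev trace map, which sends smooth functions to test functions.

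By continuity, $\mathbb E[Z\mathcal E_{u+u'}]=\mathbb E[Z\mathcal E_u]$ for $u\in\mathcal N^\perp$ and $u'\in\mathcal N$. Also $\mathbb E[\mathcal E_{u+u'}\mid f]=\mathcal E_u$. Thus $Z-\mathbb E[Z\mid f]$ is orthogonal to all these densities, and so it vanishes. This completes part (i).

For part (ii), we correlate $Z_\varepsilon$ with an ordinary oscillatory integral. Define
$$M(\lambda,y)=\lim_{\varepsilon\to0}\mathbb E\big[Z_\varepsilon(\lambda)e^{-i\lambda f_\varepsilon(y)}\big].$$

**Lemma B.2.** *For every $\gamma$, the function $i^n\lambda^{(n-\gamma)/2}M(\lambda,y)$ is bounded for $\lambda\ge1$. As $\lambda\to\infty$, it tends to $w(y)\,p_{\nabla f(y)}(0)$, where $w\asymp1$ is a positive function that does not depend on $\mu$.*

*Proof.* Use (B.6) at $\varepsilon=0$, in normal coordinates centered at $y$, and put $\rho=|x|$. Under the conditioning, $D$ equals $D^*=f(x)-f(0)-x\cdot\nabla f(x)$. The mean of $D^*$ is $O(\rho^2)$, and its symbol is $O(\min(\rho^2\langle\omega\rangle^2,\rho\langle\omega\rangle))$. Hence
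$$\operatorname{Cov}(D^*,\nabla f(x))=O(\rho^{1+\beta})\quad\text{for }\alpha<\beta<\min(2\alpha,1).$$
In particular, $m=o(\rho^{1+\alpha})$.

Remove the common phase and rescale $\omega$ by $1/\rho$. With $z=x/\rho$, the symbol of $D^*$ tends to $a(y)(1-e^{-i\omega'\cdot z}-i\omega'\cdot z)$. The leading symbol of the Hessian is $-a(y)\omega'\omega'^{\mathsf T}$. Before rescaling, the real part of the integrand for their covariance is $O(\langle\omega\rangle^2\min(\rho^2\langle\omega\rangle^2,1)S)$, because the cubic term is imaginary. Dominated convergence gives
$$v=|a(y)|^2v_0\rho^{2+2\alpha}(1+o(1)),\qquad C=-|a(y)|^2Q(x)+o(\rho^{2\alpha}),$$
where $v_0>0$ and
$$Q(x)=c_S\int_{\mathbb R^d}\omega'\omega'^{\mathsf T}\,(1-\cos\omega'\cdot x)\,|\omega|^{-d-2-2\alpha}\,d\omega .$$
The conditioning affects only the error terms. The matrix $Q(x)$ is homogeneous of degree $2\alpha$ and positive definite for $x\neq0$. Away from $y$, the variance $v$ is bounded below, so that region contributes an exponentially small amount.

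Substitute $x=rz$ with $r=\lambda^{-1/(1+\alpha)}$, and divide by $r^{\alpha n}=\lambda^{-(n-\gamma)/2}$. The integrand is then dominated by a multiple of $(1+|z|^{2\alpha})^ne^{-c|z|^{2+2\alpha}}$. The claim follows with
$$w(y)=|a(y)|^{2n}\int_{\mathbb R^n}e^{-|a(y)|^2v_0|z|^{2+2\alpha}/2}\det Q(z)\,dz.\qquad∎$$

**Lemma B.3.** *If $|b|\le1$, then $W(\lambda)=\int_\Sigma b(y)e^{i\lambda f(y)}dy$ satisfies $\|W(\lambda)\|_{L^4}\lesssim\lambda^{-n/2}$ for $\lambda\ge1$.*

*Proof.* Let $\sigma^2$ be the variance of $f(y_1)+f(y_2)-f(y_3)-f(y_4)$. Then $\mathbb E|W|^4\le\int_{\Sigma^4}e^{-\lambda^2\sigma^2/2}$. For every smooth $g$ on $\mathbb R^d$, Cauchy–Schwarz in the Cameron–Martin space gives
$$|g(y_1)+g(y_2)-g(y_3)-g(y_4)|\lesssim\sigma\,\|g\tilde a\|_{\mathcal C}. \tag{B.7}$$
Put $u=y_3-y_1$, $z=y_4-y_1$ and $\Delta=y_1+y_2-y_3-y_4$. By symmetry, assume $0<|u|\le|z|=\rho$. Linear functions $g$ give $\sigma\gtrsim|\Delta|$.

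Next take
$$g(y_1+x)=\frac{(u\cdot x)(z\cdot x)}{|u|\rho^2}\,\zeta\Big(\frac x{2\rho}\Big).$$
This function is uniformly Lipschitz, and scaling gives $\|g\tilde a\|_{\mathcal C}\lesssim\rho^{-\alpha}$. If $y_2$ is replaced by $y_1+u+z$, the left side of (B.7) is at least $|u|$. This replacement changes it by $O(|\Delta|)$. Combining the two choices of $g$ gives
$$\sigma\gtrsim|\Delta|+\rho^\alpha|u|.$$
Integration in $y_2$ gives a factor $O(\lambda^{-n})$. Integration in $y_3$ then gives $O(\lambda^{-n}\rho^{-\alpha n})$, which is integrable in $y_4$ because $\alpha<1$. ∎

Take $b=1$, and define $W_\varepsilon$ with $f_\varepsilon$ in place of $f$. For large $\lambda$, Lemma B.2 gives $\lim_\varepsilon|\mathbb EZ_\varepsilon\overline{W_\varepsilon}|\gtrsim\lambda^{-(n-\gamma)/2}$. Lemma B.3 gives $\lim_\varepsilon\mathbb E|W_\varepsilon|^2\lesssim\lambda^{-n}$. Cauchy–Schwarz proves Theorem 4.1(ii). ∎

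### B.5 Proof of Theorem 3.1(i) and (iii)

The random part of $\nu\cdot\Phi$ degenerates where $\Pi_x\nu=0$. We repair this with the auxiliary field. Fix a smooth $\theta$ with $\theta(0)=1$ and $\theta=0$ on $[1/4,\infty)$, and put
$$f^\nu(x)=\nu\cdot\Phi(x)+\theta(|\Pi_x\nu|^2)X_{d+1}(x).$$
These fields form a compact family as in Section 4, with $a=(\Pi_x\nu,\theta(|\Pi_x\nu|^2))\ne0$. Write $\widetilde Z_\varepsilon(\lambda\nu)$ and $\widetilde Z(\lambda\nu)$ for the variables in Theorem 4.1. Taking limits along $\varepsilon=2^{-j}$ gives jointly measurable versions.

Choose $\delta'>0$ so that $\|X_{d+1}\|_{C^1(\Sigma)}<\delta'$ forces the added term to have gradient below $1/4$ for all $\nu$. Call this event $\Omega'$. Let $\Omega''\subset\Omega'$ be the event that the same bound also holds after mollification, for all $\varepsilon\le\varepsilon_0$. Both events are independent of $X'$. As $\varepsilon_0\to0$, the event $\Omega''$ increases to $\Omega'$, so we may assume it has positive probability.

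Where $|\Pi_x\nu|\le1/2$, the tangential part of $\nu$ has length at least $\sqrt3/2$. On $\Omega_\varepsilon\cap\Omega''$, neither $f^\nu_\varepsilon$ nor $\nu\cdot\Phi_\varepsilon$ has a critical point in that region. Elsewhere the two functions agree. Therefore
$$Z_{K_\varepsilon}=\mathbf 1_{\Omega_\varepsilon}\widetilde Z_\varepsilon\quad\text{on }\Omega''.$$

For functions of $X'$, conditioning on $\Omega_0$ is the same as conditioning on $\Omega_0\cap\Omega''$. Also $\mathbf 1_{\Omega_\varepsilon}\to1$ on $\Omega_0$. By Theorem 4.1, $Z_{K_\varepsilon}(\xi)$ converges in $L^2(\mathbb P_0)$, with second moments $O(\langle\xi\rangle^\gamma)$. Its limit $Z_K$ satisfies
$$Z_K=\widetilde Z\quad\text{on }\Omega_0\cap\Omega'. \tag{B.8}$$
The right side is measurable with respect to $(U,X_{d+1})$. Integrating out $X_{d+1}$ shows that $Z_K$ is a function of $U$, and hence of $K$.

For $s<s_*$, the function $\langle\lambda\rangle^{2s-4+\gamma}$ is integrable. Lemma 2.1 and dominated convergence now prove (i). They also show that this $Z_K$ agrees almost everywhere with the one defined in Section 3.

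For (iii), choose $\alpha'$ with $(n-1)/(n+1)<\alpha'<\alpha$, and cover $K$ by $O(r^{-n})$ patches of diameter $r$. The directions with a critical point in a given patch have measure $O(r^{\alpha'n})$. For each such direction, the heights on the patch lie in an interval of length $O(r^{1+\alpha'})$. The set of critical pairs $(\nu,t)$ thus has measure $O(r^{\alpha'(n+1)-(n-1)})$, and so it is null.

At a regular pair, the sublevel set is a compact $C^1$ manifold with boundary, and its topology is stable under $C^1$-small perturbations. Hence $\chi_t^\nu(K_\varepsilon)\to\chi^\nu_t(K)$ almost everywhere. On the other hand,
$$\chi_t^\nu(K_\varepsilon)=\partial_t\operatorname{SECT}(K_\varepsilon)(\nu,t)-\operatorname{SECT}(K_\varepsilon)(\nu,1).$$
By (i) with $s=1$, this converges in $L^2(\mathbb P_0\otimes d\nu\,dt)$. The two limits agree, which proves (iii). ∎

### B.6 Proof of Theorem 3.1(ii)

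We need a pathwise and local version of the lower bound. From now on, $\Lambda$ tends to infinity along powers of $2$, and $\mathcal A=\{1<|\xi|<2\}$.

**Lemma B.4.** *Let $\gamma<2$, and let $E\subset\Omega_0$ be an $X'$-measurable event of positive probability. Let $Z^*$ be either $Z_K$, or $\psi_B(D)Z_K$ for a ball $B$ that meets $K$ on $E$. Then $\Lambda^{-\gamma/2}Z^*(\Lambda\,\cdot)$ does not tend to zero in measure on $E\times\mathcal A$.*

*Proof.* Choose a nonzero smooth $b_0:\Sigma\to[0,1]$. In the second case, shrink $E$ and choose $b_0$ so that $\Phi(\operatorname{supp}b_0)\subset B$ on $E$. This is possible because $\Sigma$ has a countable base.

Let $b(y,\nu)=b_0(y)\theta_1(|\Pi_y\nu|^2)$, where $0\le\theta_1\le1$ is smooth, vanishes on $[0,1/4]$, and equals $1$ on $[1/2,1]$. For $\xi=\lambda\nu$, put
$$W(\xi)=\int_\Sigma b(y,\nu)e^{i\lambda f^\nu(y)}dy=\int_\Sigma b(y,\nu)e^{i\xi\cdot\Phi(y)}dy.$$
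Fix $\beta\in C_c^\infty((1,2))$ with $\beta\ge0$ and $\int\beta(t)t^{d-1}dt=1$. Define
$$Y_\Lambda=i^n\Lambda^{-d}\int\beta(|\xi|/\Lambda)\,|\xi|^{(n-\gamma)/2}\,\widetilde Z(\xi)\overline{W(\xi)}\,d\xi,$$
$$J_\Lambda=\frac{\Lambda^n}{\mathrm v_n}\int_{\mathbb S^{d-1}}\int_\Sigma b(y,\nu)\,w_\nu(y)\,\mathbf 1\{|\nabla f^\nu(y)|\le1/\Lambda\}\,dy\,d\nu .$$
Here $\mathrm v_n$ is the volume of the unit $n$-ball, and $w_\nu$ is the function in Lemma B.2 for $f^\nu$.

*Step 1: $Y_\Lambda-J_\Lambda\to0$ weakly in $L^{4/3}$.* By Theorem 4.1 and Lemma B.3, $Y_\Lambda$ is bounded in $L^{4/3}$. By Lemma B.1(iii) with $\varepsilon\to0$, the gradients at two points have joint density $O(|x-y|^{-\alpha n})$. Hence $J_\Lambda$ is bounded in $L^2$.

For $u\in C_c^\infty$, let $p^u_{\nu,y}$ be the density of $\nabla f^\nu(y)$ after shifting $X$ by $u$. Both $\mathbb E[Y_\Lambda\mathcal E_u]$ and $\mathbb E[J_\Lambda\mathcal E_u]$ tend to $\iint b\,w_\nu\,p^u_{\nu,y}(0)$. For the first, apply Lemma B.2 with the shifted mean. For the second, use continuity of the density. The $\mathcal E_u$ span a dense subspace of $L^4$, so the claim follows.

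*Step 2: a lower bound on $E$.* On $\Omega_0$, the directions with $|d\Phi(y)^{\mathsf T}\nu|\le1/\Lambda$ have measure $\gtrsim\Lambda^{-n}$. For $\Lambda\ge4$, they satisfy $|\Pi_y\nu|^2\ge3/4$. For these directions, $b=b_0$ and $\nabla f^\nu=d\Phi^{\mathsf T}\nu$. Thus $J_\Lambda\gtrsim1$ on $\Omega_0$. With $E'=E\cap\Omega'$, Step 1 gives
$$\liminf_\Lambda\operatorname{Re}\mathbb E[\mathbf 1_{E'}Y_\Lambda]>0. \tag{B.9}$$

*Step 3: replacing $\widetilde Z$ by $Z^*$.* In the first case, the two agree on $E'$ by (B.8). In the second case, put $g_y(\xi)=\beta(|\xi|/\Lambda)|\xi|^{(n-\gamma)/2}b(y,\xi/|\xi|)$. Replacing $\widetilde Z$ by $\psi_B(D)\widetilde Z$ in $Y_\Lambda$ amounts to replacing $g_y(\xi)$ by
$$\int g_y(\xi-\eta)\,e^{i\eta\cdot\Phi(y)}\check\psi_B(\eta)\,d\eta .$$
On $E'$, we have $\psi_B=1$ near $\Phi(y)$ for $y\in\operatorname{supp}b_0$. So the kernel has integral $1$, and all its higher moments vanish. By Taylor's formula and rapid decay, the change in $g_y$ is $O(\Lambda^{-N}\langle\xi/\Lambda\rangle^{-N})$ for every $N$. Thus (B.9) holds with $Z^*$ in place of $\widetilde Z$.

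*Step 4: conclusion.* On $E'\times\mathcal A$, the functions $\Lambda^{-\gamma/2}Z^*(\Lambda\,\cdot)$ are bounded in $L^2$. If they tended to zero in measure, they would tend to zero in $L^{4/3}$. The functions $\Lambda^{n/2}W(\Lambda\,\cdot)$ are bounded in $L^4$, so Hölder's inequality would contradict (B.9). ∎

Suppose the integral in Theorem 3.1(ii) is finite on an event $E$ of positive probability. By Lemma 2.1, $\int_{|\xi|>1}|\xi|^{-d-\gamma}|Z_K|^2d\xi<\infty$ on $E$. Then $\Lambda^{-\gamma/2}Z_K(\Lambda\,\cdot)\to0$ in $L^2(\mathcal A)$ on $E$, contradicting Lemma B.4. ∎

### B.7 Proof of Theorem 3.3

The estimate away from the shape comes from one integration by parts on the normal bundle.

**Lemma B.5.** *Let $L$ be a smooth closed $n$-dimensional submanifold with second fundamental form $\mathrm{II}$. If $\psi\in C_c^\infty$ vanishes on $L$, then for $\Lambda\ge1$,*
$$\Lambda^{-d}\int_{|\xi|\le2\Lambda}|\psi(D)Z_L|\,d\xi\le C_\psi\,\Lambda^{-1}\int_L\|\mathrm{II}\|^{n-1}.$$

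*Proof.* Let $N=\{(x,\xi):x\in L,\ \xi\perp T_xL\}$, and let $d\xi$ denote the form $d\xi_1\wedge\dots\wedge d\xi_d$. Let $A_\xi$ be the Hessian of the height $x\mapsto\xi\cdot x$. Take orthonormal tangent vectors $e_i$ and normal vectors $n_k$ that together form a positive basis of $\mathbb R^d$. Then $(e_i,-A_\xi e_i)$ and $(0,n_k)$ form a basis of the tangent space of $N$.

We can therefore orient $N$ so that $d\xi$ has the sign of $\det A_\xi$. The area formula gives
$$\int_NG\,d\xi=\int_{\mathbb R^d}\sum_{x:\,(x,\xi)\in N}(-1)^{\operatorname{ind}x}G(x,\xi)\,d\xi .$$

Let $g$ be smooth and supported in $\{|\xi|\le2\Lambda\}$, with $|g|\le1$. For $\eta\in\mathbb R^d$ and $0\le\tau\le1$, put
$$G_\tau=g(\xi-\tau\eta)\,e^{i(\xi+(1-\tau)\eta)\cdot x},\qquad I_\eta(\tau)=\int_NG_\tau\,d\xi .$$
We have $\partial_\tau G_\tau=-\eta\cdot\nabla_\xi G_\tau$, and $\xi\cdot dx=0$ on $N$. Stokes' theorem applied to $G_\tau\,\iota_\eta d\xi$ gives
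$$I_\eta'(\tau)=i(1-\tau)\int_NG_\tau\,(\eta\cdot dx)\wedge\iota_\eta d\xi .$$
In the basis above, this form has density $O(|\eta|^2\|A_\xi\|^{n-1})$. Integrating over the normal fibers gives
$$|I_\eta(1)-I_\eta(0)|\lesssim|\eta|^2(\Lambda+|\eta|)^{d-1}\int_L\|\mathrm{II}\|^{n-1}.$$
Now integrate against $\check\psi(\eta)$. The term $I_\eta(1)$ gives $\int g\,\psi(D)Z_L$. The term $I_\eta(0)$ gives zero, since $\psi=0$ on $L$. Taking the supremum over $g$ proves the lemma. ∎

Fix a rational ball $B$. Theorem 4.1, (B.8) and the Borel–Cantelli lemma give $e(B)\le\gamma/2$ almost surely. By Lemma B.4, equality holds almost surely on the event that $B$ meets $K$.

Now suppose that $\operatorname{supp}\psi_B$ misses $K$. Put $\varepsilon=\Lambda^{-(1+\tau)/(1+\alpha)}$, with $\tau>0$ small. Theorem 4.1 gives
$$\mathbb E\,\Lambda^{-d}\int_{|\xi|\le2\Lambda}\big|\psi_B(D)(\widetilde Z-\widetilde Z_\varepsilon)\big|\,d\xi\lesssim\Lambda^{\gamma/2-c\tau/2}.$$
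By Borel–Cantelli, the quantity inside the expectation is almost surely $O(\Lambda^{\gamma/2-c\tau/4})$.

On $\Omega_0\cap\Omega'$ and for large $\Lambda$, we have $\widetilde Z_\varepsilon=Z_{K_\varepsilon}$, and $\psi_B$ vanishes on $K_\varepsilon$. Lemma B.5 bounds the remaining term by $O(\Lambda^{-1}\varepsilon^{-(n-1)(1-\alpha')})$. As $\tau\to0$ and $\alpha'\to\alpha$, the exponent of $\Lambda$ tends to
$$-1+\frac{(n-1)(1-\alpha)}{1+\alpha}=\gamma-\frac2{1+\alpha}<\frac\gamma2 .$$
The inequality holds because $\gamma/2<1<2/(1+\alpha)$. Hence $e(B)<\gamma/2$. Since $\Omega'$ is independent of $X'$, this conclusion holds $\mathbb P_0$-almost surely.

There are countably many balls, so these statements hold for all of them at once. Every ball containing a point of $K$ has $e(B)=\gamma/2$. Every point outside $K$ lies in a ball with $2B\cap K=\emptyset$, and that ball has $e(B)<\gamma/2$. ∎

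### B.8 Proof of Proposition 3.2

After a rigid motion, the cube lies in a translate of $\mathbb R^n\times\{0\}$. Choose $g\in C_c^\infty((0,1)^n)$ with $\int g\det\nabla^2g\ne0$. Such a $g$ exists because the first variation of this functional is $(n+1)\det\nabla^2g$. Put
$$J(w)=\sum_{\nabla g(z)=w}\operatorname{sgn}\det\nabla^2g(z)\,\big(g(z)-z\cdot w\big).$$
The area formula, together with the first variation under dilations, gives $\int J=(n+1)^{-1}\int g\det\nabla^2g\ne0$.

Choose $\alpha<\alpha_1<(n-1)/(n+1)$ and put $\sigma=r^{\alpha_1}$. Place $N_r\asymp r^{-n}$ disjoint bumps $\sigma r\,g((x-x_k)/r)\,e_d$ on the cube. Their $C^{1,\alpha}$ norm tends to zero with $r$.

Consider a generic direction with $\nu_d\ge1/2$, and let $\nu'$ consist of its first $n$ coordinates. The signs of the critical points in each bump sum to zero, since $\nabla g$ has compact support. So the bumps change $\int_0^T\chi_t^\nu\,dt$ by
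$$-N_r\,r\sigma\,\nu_d\,J\big(-\nu'/(\sigma\nu_d)\big).$$
The $L^1$ norm of this change over directions is $\gtrsim r^{1-n}\sigma^{n+1}$, which tends to infinity. For $t\le1$, the SECT equals $-(t/T)\int_0^T\chi_\tau^\nu\,d\tau$, so its $L^1$ norm also diverges. ∎

### B.9 Proof of Corollary 5.1

By Section B.7, almost surely $K$ meets an open set $O$ exactly when some rational ball with $2B\subset O$ maximizes $e$. Thus $K$ is the same measurable function of the SECT in both models. This proves (i).

Mean-square continuity follows from Theorem 3.1(i) and the Hölder embedding of $\mathcal H^s$.

At each fixed $\nu$, the variable $\widetilde Z_\varepsilon(\lambda\nu)$ is almost surely continuous in the direction, because nondegenerate critical points persist. It is bounded in $L^2$, and hence continuous in $L^1$. The convergence in Theorem 4.1 is uniform in $\nu$, so (B.8) shows that $\mathbb E_0Z_K(\lambda\nu)$ is continuous in $\nu$. Lemma 2.1 and dominated convergence give continuity of the mean. ∎
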